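# Right differentiability of optimal value functions with degenerate equality constraints and non-unique adjoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a parametric minimisation problem whose linearised equality constraint has a cokernel of finite dimension $m$. Feasible points may then move at the rate $\sqrt t$, and different adjoints may predict different derivatives of the value function. Sturm's minimax theorem excludes this situation, and we extend the theorem to cover it. If every nonzero cokernel component of the constraint Hessian has at least $m$ negative directions, the value function is Lipschitz and its Dini derivatives are bounded in terms of a compact set of adjoints. Under a further pointwise condition we compute the right derivative. No second order sufficient condition is needed. Finite dimensional examples show that the index condition is sharp for every $m$, and the further condition for $m=1$. As an application we prove directional shape differentiability for a Helmholtz problem with an optimised potential, at resonances of any multiplicity.

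## 1 Introduction

Let $X,Z$ be real Banach spaces, $Y:=Z^*$ and $\tau>0$. For $f:[0,\tau]\times X\to\mathbf R$ and $e:[0,\tau]\times X\to Z$ we consider
$$
g(t):=\inf_{u\in E(t)}f(t,u),\qquad E(t):=\{u\in X:\ e(t,u)=0\}.
$$
The set of minimisers is denoted by $X(t)$. The Lagrangian and the set of adjoints are
$$
G(t,u,p):=f(t,u)+\langle p,e(t,u)\rangle,\qquad Y(0,u):=\{p\in Y:\ \partial_uG(0,u,p)=0\}.
$$
Our subject is the right derivative $dg(0)$.

Sturm [16] proves that $dg(0)$ exists and satisfies
$$
\inf_{u\in X(0)}\inf_{p\in Y(0,u)}\partial_tG(0,u,p)\le dg(0)\le\inf_{u\in X(0)}\sup_{p\in Y(0,u)}\partial_tG(0,u,p).\tag{1.1}
$$
His main hypotheses are a convergence property of averaged adjoints (H3) and the existence of a feasible path with $\|u^t-u\|=o(\sqrt t)$ through each minimiser (H4). He closes by asking for an example with a non-unique adjoint.

Suppose that the data are smooth, that $L:=\partial_ue(0,u)$ has closed range, and that an adjoint exists. If $\partial_te(0,u)\in\operatorname{Im}L$, all adjoints give the same value of $\partial_tG$. Otherwise $\partial_tG(0,u,\cdot)$ takes every real value on $Y(0,u)$, and Taylor's formula modulo $\operatorname{Im}L$ shows that (H4) fails. So [16] excludes precisely the minimisers at which the choice of the adjoint matters. We treat such minimisers when $m:=\operatorname{codim}\operatorname{Im}L$ is finite.

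- Under an index condition, $g$ is Lipschitz and its Dini derivatives satisfy (1.1) with $Y(0,u)$ replaced by a compact subset. Under further pointwise conditions $dg(0)$ exists and is given by an exact formula (Theorem 2.6).
- Corollary 2.11 combines this with the hypotheses of [16]. It contains the main theorem of [16] and removes the uniqueness assumption from its derivative formula.
- The index condition is necessary for continuity of $g$ under all perturbations (Theorem 3.1). For one constraint with indefinite Hessian we determine exactly which second order data force $dg(0)$ to exist (Theorem 3.2).
- The hypotheses hold for all data in a resonant shape optimisation problem (Theorem 4.3). This provides an example with non-unique adjoints.

Bounds of the form (1.1) go back to Gauvin and Dubeau [10]; see also [7, Ch. 4]. Bai and Ye [6] weakened the constraint qualification, and Mao and Ye [14] estimated directional subdifferentials in Asplund spaces. Both work with linear error bounds for the constraint, which we do not assume. Derivative formulas with an extra term appear in [8, 9]. Solutions moving like $\sqrt t$, and multipliers selected by second order conditions, occur in [11] and [7, Ch. 4].

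The closest work on degenerate equality constraints is the sensitivity theory of Arutyunov and Izmailov [4]. It bounds the rate of change of $g$ and describes perturbed solutions by means of second order regularity of the constraint and sufficient optimality conditions. The quadratic model problem (2.7) belongs to this line of work, and we claim no novelty for our formula when both 2-regularity and a second order sufficient condition hold. We allow both to fail.

The index condition is Agrachev's sufficient condition for openness [2, Thm. 20.3]. Agrachev and Lee [1] made it quantitative and deduced Lipschitz continuity of control costs when the indices are infinite. Rizzi and Rovelli [15] recently bounded subdifferentials in sub-Riemannian geometry by an argument that uses $m+1$ negative directions. We need only $m$, which is the number available in Section 4. Multipliers of bounded index, and their construction by penalisation on finite dimensional subspaces, come from Arutyunov's necessary optimality conditions [3]; for the bound $m-1$ see [5]. Our new tool is Proposition 2.5: these multipliers define an exact penalty function, uniformly under perturbation of the problem.

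### Notation

We write $\underline{dg}(0)$ and $\overline{dg}(0)$ for the lower and upper limits of $(g(t)-g(0))/t$ as $t\searrow0$, and set $\inf\emptyset=+\infty$.

The index $\operatorname{ind}q$ of a quadratic form $q$ is the supremum of the dimensions of subspaces on which $q$ is negative definite. The condition $\operatorname{ind}q\ge m$ is open. A *Legendre form* is a weakly lower semicontinuous quadratic form such that $h_j\rightharpoonup h$ and $q(h_j)\to q(h)$ imply $h_j\to h$.

A map $F(t,u)$ is a *$C^2$ family* if it is twice Fréchet differentiable in $u$ and $F,\partial_uF,\partial_u^2F$ are jointly continuous.

## 2 Minimax theorem via adjoints of small index

### 2.1 Adjoints of small index

**Definition 2.1.** A $C^2$ map $F$ between Banach spaces has *corank* $m<\infty$ at $x$ if $N:=\ker F'(x)$ is complemented and $\operatorname{Im}F'(x)$ has codimension $m$ (and hence is closed). It is *index regular* at $x$ if, in addition,
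$$
\operatorname{ind}\big(\langle\lambda,F''(x)\rangle|_N\big)\ge m\qquad\text{for all }\lambda\in(\operatorname{Im}F'(x))^\perp\setminus\{0\}.
$$

This inequality is void for $m=0$. For $m=1$ it says that one quadratic form is indefinite.

**Definition 2.2.** Let $e(0,\cdot)$ have corank $m$ at $u\in E(0)$, with kernel $N$. We set
$$
A_p(h):=\tfrac12\partial_u^2G(0,u,p)(h,h)\quad(h\in N),\qquad
\Lambda(u):=\{p\in Y(0,u):\ \operatorname{ind}A_p\le m-1\}.
$$
For $m=0$ we put $\Lambda(u):=Y(0,u)$ instead.

In the next two lemmas $m\ge1$, $B\subset\mathbf R^d$ is a compact ball centred at $0$, and
$$
(\phi_j,\psi_j)\to(\phi,\psi)\ \text{ in }C^2(B;\mathbf R\times\mathbf R^m),\qquad\psi'(0)=0.
$$
The first proof ends with a parity argument of the kind used to find idempotents in real algebras [13].

**Lemma 2.3.** *Let $\Theta_j:\mathbf R^m\to\mathbf R$ have a common Lipschitz constant $C>0$. Let $k_j$ minimise $\phi_j+\Theta_j\circ\psi_j$ on $B$, with $k_j\to0$. Suppose that $\Theta_j$ is differentiable at $y_j:=\psi_j(k_j)$ and that $\lambda_j:=\nabla\Theta_j(y_j)\to\lambda$. Then $\operatorname{ind}(\phi+\lambda\cdot\psi)''(0)\le m-1$.*

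*Proof.* Suppose that $\frac12(\phi+\lambda\cdot\psi)''(0)(k,k)\le-2\beta|k|^2$ on a subspace $H$ of dimension $m$, with $\beta>0$. Put $\ell_j:=\phi_j+\lambda_j\cdot\psi_j$, so that $\ell_j'(k_j)=0$ for large $j$. For $k\in H$ put
$$
z_j(k):=\psi_j(k_j+k)-y_j,\qquad D_jk:=\psi_j'(k_j)k,\qquad q(k):=\tfrac12\psi''(0)(k,k).
$$
Then $D_j\to0$. Let $\delta:=\beta/(4C)$. By Taylor's formula there is $\rho>0$ such that, for large $j$ and all $k\in H$ with $|k|\le\rho$,
$$
\ell_j(k_j+k)-\ell_j(k_j)\le-\beta|k|^2,\qquad|z_j(k)-D_jk-q(k)|\le\delta|k|^2.
$$
The minimality of $k_j$ now gives
$$
\Theta_j(y_j+z_j(k))-\Theta_j(y_j)-\lambda_j\cdot z_j(k)\ge\beta|k|^2.\tag{2.1}
$$
The left side is at most $2C|z_j(k)|$. Hence $|D_jk+q(k)|\ge\delta|k|^2$ for $|k|\le\rho$. Letting $j\to\infty$ and using homogeneity, we get $|q(k)|\ge\delta|k|^2$ on $H$.

Fix a large $j$ with $\|D_j\|<\delta\rho$. Then $D_jk+q(k)\ne0$ also for $|k|\ge\rho$, and so for all $k\in H\setminus\{0\}$. Moreover $D_j:H\to\mathbf R^m$ is injective. Indeed, if $D_jk=0$, then $z_j(sk)=O(s^2)$ as $s\to0$. The left side of (2.1) at $sk$ is then $o(s^2)$, which forces $k=0$.

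For $0<\theta<1$ the vector $(1-\theta)D_jk+\theta q(k)$ is a positive multiple of $D_j(sk)+q(sk)$ with $s=\theta/(1-\theta)$. Thus this homotopy has no zero on the unit sphere of $H$ for $0\le\theta\le1$, and $D_j$ and $q$ have the same Brouwer degree on the unit ball. The degree of $D_j$ is $\pm1$. The degree of $q$ is even, because the preimages of a small nonzero regular value come in pairs $\pm k$. This is a contradiction. ∎

**Lemma 2.4.** *Suppose that $\phi(0)=0$, $\psi(0)=0$, $\phi\ge0$ on $\psi^{-1}(0)$, and that $\psi$ is index regular at $0$. Then $\phi'(0)=0$, and*
$$
\Lambda_0:=\{\lambda\in\mathbf R^m:\ \operatorname{ind}(\phi+\lambda\cdot\psi)''(0)\le m-1\}
$$
*is nonempty and compact. For each $\varepsilon>0$ there are $k_j\to0$ such that, for large $j$,*
$$
\psi_j(k_j)=0,\qquad\phi_j(k_j)\le\phi_j(0)+\max_{\lambda\in\Lambda_0}\lambda\cdot\psi_j(0)+\varepsilon|\psi_j(0)|.
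$$

*Proof.* The set $\Lambda_0$ is closed. If it were unbounded, normalisation would give a unit vector $\lambda$ with $\operatorname{ind}\lambda\cdot\psi''(0)\le m-1$. So it is compact. It suffices to prove the other assertions after adding $|k|^4$ to $\phi_j$ and $\phi$. We may therefore assume that $\phi>0$ on $\psi^{-1}(0)\setminus\{0\}$.

*Step 1.* There is $M\ge0$ such that
$$
\phi+M|\psi|\ge0\quad\text{on }B.\tag{2.2}
$$
Otherwise $\phi/i+|\psi|$ has a negative minimum at some $k_i$, for every $i\in\mathbf N$. Then $\phi(k_i)<0$ and $0\ne\psi(k_i)\to0$, so $k_i\to0$. Apply Lemma 2.3 to a subsequence of $(\phi/i,\psi)\to(0,\psi)$ with $\Theta_i=|\cdot|$. It yields a unit vector $\lambda$ that contradicts index regularity. This proves (2.2). Since $\psi(k)=O(|k|^2)$, it also follows that $\phi'(0)=0$.

*Step 2.* Let $\sigma:\mathbf R^m\to\mathbf R$ be positively homogeneous of degree one and $C^1$ away from $0$, with $\sigma(y)>\lambda\cdot y$ for all $y\ne0$ and $\lambda\in\Lambda_0$. We claim that there are $k_j\to0$ such that, for large $j$,
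$$
\psi_j(k_j)=0,\qquad\phi_j(k_j)\le\phi_j(0)+\sigma(\psi_j(0)).\tag{2.3}
$$
Choose $M'\ge0$ with $\sigma(y)+M'|y|\ge(M+1)|y|$ and set
$$
\Theta_j(y):=\sigma(y)+M'\Big(\sqrt{j^{-2}+(|y|-|\psi_j(0)|)_+^2}-j^{-1}\Big).
$$
These functions have a common Lipschitz constant. For $y\ne0$ they are differentiable, and Euler's identity gives $\nabla\Theta_j(y)\cdot y\ge\sigma(y)$.

Let $k_j$ minimise $\phi_j+\Theta_j\circ\psi_j$ on $B$. These functions converge uniformly to $\phi+\sigma\circ\psi+M'|\psi|$, whose only minimiser is $0$ by (2.2). Hence $k_j\to0$.

Suppose that $y_j:=\psi_j(k_j)\ne0$ infinitely often. Along a subsequence, $y_j/|y_j|\to\hat y$ and $\nabla\Theta_j(y_j)\to\lambda$. Then $\lambda\cdot\hat y\ge\sigma(\hat y)$, while $\lambda\in\Lambda_0$ by Lemma 2.3. This is impossible, so $y_j=0$ for large $j$. Comparing the values at $k_j$ and $0$ gives (2.3).

*Step 3.* If $\Lambda_0$ were empty, Step 2 would apply to $\sigma=-(M+1)|\cdot|$ and to the sequence $(\phi,\psi+w_j)$, where $0\ne w_j\to0$. It would give $\psi(k_j)=-w_j$ and $\phi(k_j)\le-(M+1)|w_j|$, contrary to (2.2). So $\Lambda_0\ne\emptyset$. By smooth approximation on the unit sphere we can choose $\sigma$ with
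$$
0<\sigma(y)-\max_{\lambda\in\Lambda_0}\lambda\cdot y\le\varepsilon|y|\qquad(y\ne0).
$$
Now (2.3) finishes the proof. ∎

**Lyapunov–Schmidt reduction.** Let $(f,e)$ be a $C^2$ family near $(0,u)$, and let $e(0,\cdot)$ have corank $m$ at $u\in E(0)$. With $L=\partial_ue(0,u)$, write $X=N\oplus X_1$ and $Z=\operatorname{Im}L\oplus W$, and let $P$ be the projection onto $W$. We identify $W$ with $\mathbf R^m$, and $\lambda\in\mathbf R^m$ with $\lambda\cdot P\in(\operatorname{Im}L)^\perp$.

The map $L:X_1\to\operatorname{Im}L$ is an isomorphism. By the implicit function theorem, the zeros of $(I-P)e$ near $(0,u)$ are parametrised by a $C^2$ family $\chi(t,n)\in u+n+X_1$, $n\in N$. It satisfies $\chi(0,0)=u$ and $\partial_n\chi(0,0)h=h$. Put
$$
\phi(t,n):=f(t,\chi(t,n))-f(0,u),\qquad\psi(t,n):=e(t,\chi(t,n))\in\mathbf R^m.
$$
Let $\bar p\in Y$ be determined by $\bar p|_W=0$ and $\partial_uG(0,u,\bar p)|_{X_1}=0$. For $p=\bar p+\lambda$ we have
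$$
\phi+\lambda\cdot\psi=G(t,\chi,p)-f(0,u),\qquad\partial_uG(0,u,p)|_{X_1}=0.\tag{2.4}
$$
Since $\partial_n^2\chi$ takes values in $X_1$, the chain rule gives, at $(0,0)$,
$$
\partial_n\phi=\partial_uf(0,u)|_N,\qquad\partial_n\psi=0,\qquad\tfrac12\partial_n^2(\phi+\lambda\cdot\psi)(h,h)=A_p(h).\tag{2.5}
$$
In particular $Y(0,u)=\bar p+\mathbf R^m$ if $\partial_n\phi(0,0)=0$, and $Y(0,u)=\emptyset$ otherwise.

**Proposition 2.5.** *Let $(f,e)$ be a $C^2$ family near $(0,u)$. Let $u$ be a local minimiser of $f(0,\cdot)$ on $E(0)$ at which $e(0,\cdot)$ is index regular. Then $\Lambda(u)$ is nonempty and compact. For every $\varepsilon>0$ and every sequence $(t_j,u_j)\to(0,u)$ there are $\tilde u_j\to u$ such that, for large $j$,*
$$
\tilde u_j\in E(t_j),\qquad f(t_j,\tilde u_j)\le\max_{p\in\Lambda(u)}G(t_j,u_j,p)+\varepsilon\|e(t_j,u_j)\|.\tag{2.6}
$$

*Proof.* Write $u_j=\chi(t_j,n_j)+w_j$ with $n_j\in N$ and $w_j\in X_1$, both tending to zero. Let $\eta_j:=\|e(t_j,u_j)\|$. By the mean value theorem,
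$$
e(t_j,u_j)=\psi(t_j,n_j)+Lw_j+o(\|w_j\|).
$$
Applying $I-P$ and then $P$ gives $\|w_j\|+|\psi(t_j,n_j)|=O(\eta_j)$. By (2.4), uniformly for bounded $\lambda$,
$$
G(t_j,u_j,\bar p+\lambda)=f(0,u)+(\phi+\lambda\cdot\psi)(t_j,n_j)+o(\eta_j).
$$
If $m=0$, then $\partial_n\phi(0,0)=0$ by minimality, $\Lambda(u)=\{\bar p\}$, and $\tilde u_j:=\chi(t_j,n_j)$ satisfies (2.6).

Let $m\ge1$. By compactness of the unit sphere of $\mathbf R^m$, there is a finite dimensional $N_0\subset N$ such that $\psi(0,\cdot)|_{N_0}$ is index regular at $0$. Let $N'$ be any finite dimensional subspace with $N_0\subset N'\subset N$. On a small ball of $N'$, Lemma 2.4 applies to the maps $k\mapsto(\phi,\psi)(t_j,n_j+k)$. Denote the resulting set by $\Lambda_0(N')$.

Since $N'$ is arbitrary, $\partial_n\phi(0,0)=0$. The nonempty compact sets $\Lambda_0(N')$ decrease as $N'$ grows, and by (2.5) their intersection is $\Lambda(u)-\bar p$. So $\Lambda(u)$ is nonempty and compact. Moreover, for any $\varepsilon'>0$ some $\Lambda_0(N')$ lies in the $\varepsilon'$-neighbourhood of $\Lambda(u)-\bar p$. For this $N'$, Lemma 2.4 provides $k_j\to0$ with $\psi(t_j,n_j+k_j)=0$ and
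$$
\phi(t_j,n_j+k_j)\le\max_{\lambda\in\Lambda(u)-\bar p}(\phi+\lambda\cdot\psi)(t_j,n_j)+2\varepsilon'|\psi(t_j,n_j)|.
$$
Take $\varepsilon'$ small and $\tilde u_j:=\chi(t_j,n_j+k_j)$. ∎

The choice $f=0$ shows that an index regular zero of a $C^2$ family persists for small $t$; compare [1, Lem. 5.9].

### 2.2 A minimax theorem for degenerate Lagrangians

Our standing hypotheses are the following.

- **(A0)** $X(t)\ne\emptyset$ for all $t\in[0,\tau]$.
- **(A1)** For each $u\in X(0)$, the pair $(f,e)$ is a $C^2$ family near $(0,u)$ with jointly continuous derivatives $\partial_tf,\partial_te$, and $e(0,\cdot)$ has finite corank at $u$.
- **(A2)** Every null sequence in $[0,\tau]$ has a subsequence $(t_j)$ for which some $u_j\in X(t_j)$ converge in norm to a point of $X(0)$.

For $u\in X(0)$ with $Y(0,u)\ne\emptyset$ we put
$$
Q(h):=\tfrac12P\partial_u^2e(0,u)(h,h)\quad(h\in N),\qquad b:=P\partial_te(0,u),
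$$
and we introduce the model problem
$$
v(u):=\inf\{\partial_tG(0,u,p)+A_p(h):\ h\in N,\ Q(h)+b=0\}.\tag{2.7}
$$
Here $p\in Y(0,u)$ is arbitrary, since replacing $p$ by $p+\lambda$ adds $\lambda\cdot(Q(h)+b)=0$. We call $h\in N\setminus\{0\}$ *critical* if $Q(h)=0$ and $A_p(h)\le0$.

We use two alternative conditions at a minimiser $u$.

- **(B1)** $e(0,\cdot)$ is index regular at $u$, and $\partial_tG(0,u,\cdot)$ is constant on $\Lambda(u)$.
- **(B2)** $Y(0,u)\ne\emptyset$, and the following hold.
  - (a) $X$ is reflexive, $Q$ is weakly sequentially continuous, and $A_p$ is a Legendre form.
  - (b) $b\in\operatorname{Im}Q'(h)$ for every critical $h$.
  - (c) $Q$ is index regular at every critical $h$, and the infimum (2.7) is unchanged when restricted to points where $Q$ is index regular.

**Theorem 2.6.** *Assume (A0)–(A2).*

*(i) If $e(0,\cdot)$ is index regular at every $u\in X(0)$, then the sets $\Lambda(u)$ are nonempty and compact, $g$ is Lipschitz on some interval $[0,\tau']$, and*
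$$
\inf_{u\in X(0)}\min_{p\in\Lambda(u)}\partial_tG(0,u,p)\le\underline{dg}(0)\le\overline{dg}(0)\le\inf_{u\in X(0)}v(u)\le\inf_{u\in X(0)}\max_{p\in\Lambda(u)}\partial_tG(0,u,p).
$$

*(ii) If every $u\in X(0)$ satisfies (B1) or (B2), then $dg(0)$ exists in $(-\infty,+\infty]$ and*
$$
dg(0)=\min_{u\in X(0)}v(u).\tag{2.8}
$$
*It is finite if one of the problems (2.7) is feasible, in particular if $e(0,\cdot)$ is index regular at some minimiser.*

Some comments on the hypotheses precede the proof.

**Remark 2.7.**

- Neither averaged adjoints nor feasible paths have to be supplied. In (i) even the existence of adjoints is a conclusion. In exchange, (A1) and (A2) ask for more smoothness and compactness than [16]. Corollary 2.11 requires them only where the hypotheses of [16] are not used.
- Condition (B1) always holds when $m=0$. If $e(0,\cdot)$ is index regular at $u$, then (B2) reduces to (a) and (b), by Proposition 2.5 and Lemma 2.8.
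- A second order sufficient condition would exclude critical directions, and 2-regularity would make $Q'(h)$ surjective. Neither is required, and $X(0)$ need not be discrete.
- If all minimisers are index regular and of corank at most one, (2.8) becomes
$$
dg(0)=\min_{u\in X(0)}\max_{p\in\Lambda(u)}\partial_tG(0,u,p).\tag{2.9}
$$
Indeed, $A_p\ge0$ for $p\in\Lambda(u)$ in this case, so $v(u)\ge\partial_tG(0,u,p)$. Lemma 2.8 gives the reverse inequality for the maximum. This evaluation of $v(u)$ is a form of the S-lemma.

The proof consists of three lemmas. In all of them we assume (A0), and (A1) at the minimiser $u\in X(0)$ under consideration.

**Lemma 2.8.** *Let $e(0,\cdot)$ be index regular at $u$. Then $Q$ is index regular at every $h\in N$, and*
$$
\min_{p\in\Lambda(u)}\partial_tG(0,u,p)\le v(u)\le\max_{p\in\Lambda(u)}\partial_tG(0,u,p).\tag{2.10}
$$
*If $s_j,t_j\to0$ and $X(s_j)\ni u_j\to u$, then*
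$$
g(t_j)-g(s_j)\le\max_{p\in\Lambda(u)}(t_j-s_j)\,\partial_tG(0,u,p)+o(|t_j-s_j|).\tag{2.11}
$$

*Proof.* If $Q'(h)$ has rank $r$, then $Q$ has corank $m-r$ at $h$, and restriction to $\ker Q'(h)$ lowers an index by at most $r$. This proves the first assertion.

For $h\in N$ apply (2.6) to the sequence $(0,u+h/j)$. We have $e(0,u+h/j)=O(j^{-2})$ and, uniformly on $\Lambda(u)$,
$$
G(0,u+h/j,p)=g(0)+j^{-2}A_p(h)+o(j^{-2}).
$$
Since $\varepsilon$ is arbitrary, $\max_{p\in\Lambda(u)}A_p(h)\ge0$. This gives the first inequality in (2.10). It also shows that $0$ minimises $A_{\bar p}$ on $Q^{-1}(0)$.

We may therefore apply Proposition 2.5 to the family $(A_{\bar p}(h),Q(h)+tb)$ and the sequence $(1/j,0)$. We obtain $h_j$ with
$$
Q(h_j)=-b/j,\qquad jA_{\bar p}(h_j)\le\max_{\lambda\in\Lambda(u)-\bar p}\lambda\cdot b+\varepsilon|b|.
$$
Inserting $\sqrt j\,h_j$ into (2.7) gives the second inequality.

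Finally, for $u_j$ as in (2.11), we have $e(t_j,u_j)=O(|t_j-s_j|)$ and, uniformly on $\Lambda(u)$,
$$
G(t_j,u_j,p)=g(s_j)+(t_j-s_j)\partial_tG(0,u,p)+o(|t_j-s_j|).
$$
So (2.11) follows from (2.6). ∎

For the other two lemmas let $Y(0,u)\ne\emptyset$, and put $A:=A_{\bar p}$ and $c:=\partial_tG(0,u,\bar p)$. By (A1), $\partial_t\chi$ exists and is continuous, and it takes values in $X_1$. Hence (2.4) and (2.5) give, as $(t,n)\to(0,0)$,
$$
\begin{aligned}
(\phi,\psi)(t,n)&=(\phi,\psi)(0,n)+t(c,b)+o(t),\\
(\phi,\psi)(0,n)&=(A(n),Q(n))+o(\|n\|^2).
\end{aligned}\tag{2.12}
$$

**Lemma 2.9 (lower bound).** *Let $u$ satisfy (B1) or (B2). Let $t_j\searrow0$, $X(t_j)\ni u_j\to u$ and $(g(t_j)-g(0))/t_j\to\mu\in[-\infty,\infty]$. Then $\mu>-\infty$ and $\mu\ge v(u)$.*

*Proof.* Under (B1), use (2.11) to estimate $g(0)-g(t_j)$, and then (2.10).

Assume (B2) and $\mu<\infty$. For large $j$ we have $u_j=\chi(t_j,n_j)$ with $n_j\to0$. By (2.12),
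$$
\psi(0,n_j)=-t_jb+o(t_j),\qquad\phi(0,n_j)=g(t_j)-g(0)-t_jc+o(t_j).\tag{2.13}
$$

*Case 1: $n_j/\sqrt{t_j}$ has a bounded subsequence.* Let $h$ be the weak limit of a further subsequence. By (2.12), (2.13) and (B2)(a), we have $Q(h)+b=0$ and $\mu\ge c+A(h)\ge v(u)$.

*Case 2: $t_j/r_j^2\to0$, where $r_j:=\|n_j\|$.* Define
$$
(\hat\phi,\hat\psi)(r,h):=r^{-2}(\phi,\psi)(0,rh)\quad(r>0),\qquad(\hat\phi,\hat\psi)(0,h):=(A(h),Q(h)).
$$
By Taylor's formula this is a $C^2$ family near each point $(0,h)$. For $r>0$ the minimality of $u$ gives
$$
\hat\psi(r,h)=0\ \Longrightarrow\ \hat\phi(r,h)\ge0.\tag{2.14}
$$
It follows that $A\ge0$ on $Q^{-1}(0)$. Indeed, a zero $k$ of $Q$ with $A(k)<0$ would be critical, hence index regular. It would persist as a zero of $\hat\psi(r,\cdot)$ for small $r>0$, contradicting (2.14).

Along a subsequence, $h_j:=n_j/r_j\rightharpoonup h$. From (2.13) we get $Q(h)=0$ and $\limsup A(h_j)\le0\le A(h)$. As $A$ is a Legendre form, $A(h)=0$ and $h_j\to h$. Thus $h$ is critical and minimises $A$ on $Q^{-1}(0)$.

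By (B2)(b), $b=Q'(h)k$ for some $k\in N$. Every $\lambda$ with $A'(h)+\lambda\cdot Q'(h)=0$ therefore gives the same number
$$
\lambda\cdot b=-A'(h)k=:\beta.
$$
We now apply Proposition 2.5 at $h$ to two families. For $(\hat\phi,\hat\psi)$ and the sequence $(r_j,h_j)$, it gives, after multiplication by $r_j^2$ and in view of (2.13) and (2.14),
$$
0\le g(t_j)-g(0)-t_j(c+\beta)+\varepsilon t_j|b|+o(t_j).
$$
Hence $\mu\ge c+\beta$. For the family $(A,Q+tb)$ and the sequence $(1/j,h)$, it gives $\tilde h_j$ with $Q(\tilde h_j)=-b/j$ and $jA(\tilde h_j)\le\beta+\varepsilon|b|$. Inserting $\sqrt j\,\tilde h_j$ into (2.7) shows that $v(u)\le c+\beta$. ∎

**Lemma 2.10 (upper bound).** *If $e(0,\cdot)$ is index regular at $u$, or if $u$ satisfies (B2), then $\overline{dg}(0)\le v(u)$.*

*Proof.* Put $\tilde\psi(t,h):=t^{-1}\psi(t,\sqrt t\,h)$ for $t>0$ and $\tilde\psi(0,h):=Q(h)+b$. Let $R_t:=\tilde\psi(t,\cdot)-\tilde\psi(0,\cdot)$. By (2.12) and the continuity of $\partial_n^2\psi$, both $R_t$ and $R_t''$ tend to zero uniformly on bounded sets. So does $R_t'$, because for $\|k\|\le1$,
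$$
|R_t'(h)k|\le|R_t(h+k)|+|R_t(h)|+\sup_{0\le s\le1}\|R_t''(h+sk)\|.
$$
Thus $\tilde\psi$ is a $C^2$ family near each point $(0,h)$.

Let $Q(h)+b=0$ with $Q$ index regular at $h$, and let $t_j\searrow0$. Proposition 2.5 with zero cost gives $h_j\to h$ with $\psi(t_j,\sqrt{t_j}\,h_j)=0$. Hence
$$
g(t_j)-g(0)\le\phi(t_j,\sqrt{t_j}\,h_j)=t_j(c+A(h))+o(t_j).
$$
By Lemma 2.8 or by (B2)(c), the infimum of $c+A(h)$ over these $h$ is $v(u)$. ∎

**Proof of Theorem 2.6.** Choose $t_j\searrow0$ realising $\underline{dg}(0)$. By (A2) we may assume that $X(t_j)\ni u_j\to u^0\in X(0)$.

In (ii), Lemmas 2.9 and 2.10 give $\underline{dg}(0)>-\infty$ and
$$
v(u^0)\le\underline{dg}(0)\le\overline{dg}(0)\le\inf_{u\in X(0)}v(u).
$$
This proves (2.8). The assertion on finiteness follows from (2.7) and (2.10).

In (i), the sets $\Lambda(u)$ are nonempty and compact by Proposition 2.5. The lower bound is (2.11) applied to $g(0)-g(t_j)$. The upper bounds are Lemma 2.10 and (2.10). If $g$ were Lipschitz on no interval $[0,\tau']$, there would be null sequences with $g(t_j')-g(s_j)>j|t_j'-s_j|$. Applying (A2) to $(s_j)$ would then contradict (2.11). ∎

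**Combination with averaged adjoints.** Our estimates concern one minimiser at a time, so they can be combined with those of [16]. There $X$ is a normed space, $Y$ is a vector space, and the adjoint equation is tested with a subspace $\tilde X\subset X$.

Hypotheses (H2), (H4) and (H5) of [16] require the following at a minimiser $u$.

- **(S)** There is a path $u^t\in E(t)\cap(u+\tilde X)$ with $\|u^t-u\|=o(\sqrt t)$. For every $p\in Y(0,u)$, the first order Taylor remainder of $G(0,\cdot,p)$ at $u$ is $O(\|\cdot-u\|^2)$, the derivative $\partial_tG(0,u,p)$ exists, and
$$
\limsup_{t\searrow0}\frac{G(t,u^t,p)-G(0,u^t,p)}t\le\partial_tG(0,u,p).
$$

Hypothesis (H3), together with the averaged adjoint identity, gives the following for a subsequence $(t_j)$ of any positive null sequence and some $u\in X(0)$.

- **(S′)** There are $p\in Y(0,u)$, $w_j\in E(0)$ and $q_j\in Y$ with $G(t_j,w_j,q_j)=g(t_j)$ and
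$$
\liminf_{j\to\infty}\frac{G(t_j,w_j,q_j)-G(0,w_j,q_j)}{t_j}\ge\partial_tG(0,u,p).
$$

**Corollary 2.11.** *In the setting of [16], assume (A0) and let $X(0)$ be the disjoint union of sets $X_S$ and $X_D$ with the following properties.*

1. *Every $u\in X_S$ satisfies (S). For these points put $v(u):=\inf_{p\in Y(0,u)}\partial_tG(0,u,p)$.*
2. *If $X_D\ne\emptyset$, the setting is that of Section 1 with $\tilde X=X$. At every $u\in X_D$, (A1) holds together with (B1) or (B2).*
3. *Every positive null sequence has a subsequence along which either (S′) holds at a point of $X_S$, or some minimisers converge to a point of $X_D$.*

*Then $dg(0)=\min_{u\in X(0)}v(u)>-\infty$, and $\partial_tG(0,u,\cdot)$ is constant on $Y(0,u)$ for each $u\in X_S$.*

*Proof.* At points of $X_S$ we use Sturm's two estimates. For $p\in Y(0,u)$, condition (S) gives
$$
g(t)-g(0)\le G(t,u^t,p)-G(0,u,p)\le t\,\partial_tG(0,u,p)+o(t).
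$$
Under (S′), the inequality $g(0)\le G(0,w_j,q_j)$ gives
$$
\liminf_{j\to\infty}\frac{g(t_j)-g(0)}{t_j}\ge\partial_tG(0,u,p)\ge v(u).
$$
At points of $X_D$ we use Lemmas 2.9 and 2.10. The formula follows as in Theorem 2.6. Finally, for $u\in X_S$, the affine function $\partial_tG(0,u,\cdot)$ is bounded below by $dg(0)$ on the affine space $Y(0,u)$, so it is constant. ∎

The case $X_D=\emptyset$ recovers the main theorem of [16]. It also shows that, under the hypotheses of that theorem, all adjoints of a minimiser give the same value. Every point of $X_D$ with $b\ne0$ is therefore outside its scope.

## 3 Application to finite dimensional problems

In this section $X=\mathbf R^d$, $Z=\mathbf R^l$, and all maps are $C^\infty$. Then (A1) and (B2)(a) hold automatically. We examine whether the remaining pointwise conditions can be weakened.

### 3.1 On the index condition

**Theorem 3.1.** *Let $e_0:\mathbf R^d\to\mathbf R^l$ satisfy $e_0(0)=0$, and let $f(t,u)=|u|^2$. The following are equivalent.*

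1. *$e_0$ is index regular at $0$.*
2. *For every $e$ with $e(0,\cdot)=e_0$, the function $g$ is finite and Lipschitz on some $[0,\tau']$.*
3. *For every such $e$, the function $g$ is finite and continuous on some $[0,\tau']$.*

*Proof.* Assume 1. By Proposition 2.5, the closed set $E(t)$ is nonempty for small $t$, and $g(t)\to0$. So (A0) and (A2) hold for small $\tau$, and Theorem 2.6(i) gives 2. Clearly 2 implies 3.

Suppose that 1 fails, and let $L=e_0'(0)$. Choose a unit vector $\lambda\perp\operatorname{Im}L$ such that the negative spectral subspace $N_-$ of $\lambda\cdot e_0''(0)|_N$ has dimension at most $m-1$. There is a linear map $D$ on $\mathbf R^d$ with kernel $N_-^\perp$ and range in the $(m-1)$-dimensional space $(\operatorname{Im}L)^\perp\cap\lambda^\perp$. Set
$$
e(t,u):=e_0(u)+tDu+\big(t|u|^2+\delta(t)\big)\lambda,\qquad\delta(t):=\exp(-1/t)\sin^2(1/t),\quad\delta(0):=0.
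$$
At $\bar t=1/(j\pi)$ we have $g(\bar t)=0$. If $g$ were continuous there, we could find $s_i\to\bar t$ with $\delta(s_i)>0$ and $E(s_i)\ni u_i\to0$. The $\lambda$-component of the constraint reads
$$
\lambda\cdot e_0(u_i)+s_i|u_i|^2+\delta(s_i)=0.
$$
Thus $u_i\ne0$ and $\delta(s_i)=O(|u_i|^2)$. Any limit point $h$ of $u_i/|u_i|$ satisfies $\frac12\lambda\cdot e_0''(0)(h,h)\le-\bar t$.

Dividing the full constraint by $|u_i|$ gives $Lh+\bar tDh=0$, so $h\in N\cap N_-^\perp$. On this space $\lambda\cdot e_0''(0)\ge0$, a contradiction. Hence $g$ is discontinuous at $1/(j\pi)$ for all large $j$, and 3 fails. ∎

### 3.2 On the conditions (B1) and (B2)

Let $l=1$ and $b,c\in\mathbf R$. Let $A,Q$ be quadratic forms on $\mathbf R^d$ with $Q$ indefinite, and suppose that the compact interval $I:=\{p\in\mathbf R:\ A+pQ\ge0\}$ is nonempty. Let $\mathcal C$ be the class of problems which satisfy (A0), (A2), $X(0)=\{0\}$ and
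$$
f(t,u)=ct+A(u)+o(t+|u|^2),\qquad e(t,u)=bt+Q(u)+o(t+|u|^2).
$$
For these problems $Y(0,0)=\mathbf R$ and $\Lambda(0)=I$. Below, the kernel of a form means the kernel of its symmetric matrix.

**Theorem 3.2.** *If $b=0$, or $I$ is a point, or $\ker A\cap\ker Q=\{0\}$, then every problem in $\mathcal C$ satisfies*
$$
dg(0)=\max_{p\in I}(c+pb).
$$
*In all other cases $\mathcal C$ contains a problem with*
$$
\underline{dg}(0)=\min_{p\in I}(c+pb)<\max_{p\in I}(c+pb)=\overline{dg}(0).
$$

*Proof.* In the first two cases (B1) holds. If $I$ contains two points, a critical direction lies in $\ker(A+pQ)$ for both, hence in $\ker A\cap\ker Q$. So (B2) holds if this space is trivial. Now (2.9) gives the first assertion.

In the remaining case we replace $e$ by $-e/b$ and add multiples of $e$ and $t$ to $f$. This changes $g$ by a linear function and reduces the problem to $b=-1$, $c=0$ and $I=[-\ell,0]$ with $\ell>0$. Thus $A\ge0$ and $A\ge\ell Q$. Choose coordinates $u=(x,s)\in\mathbf R^{d-1}\times\mathbf R$ in which $A$ and $Q$ depend on $x$ only.

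Let $\zeta(s):=s^2\exp(-1/s^2)$, $\zeta(0):=0$. Choose $s_j>0$ recursively such that, with $\sigma_j:=\exp(-1/s_j)$,
$$
s_{j+1}<s_j/3,\qquad\sigma_{j+1}\le\zeta(s_j/2)/j.
$$
Fix $\vartheta\in C_c^\infty((\frac12,\frac32))$ with $0\le\vartheta\le1=\vartheta(1)$. The terms of $\eta(s):=\sum_j\sigma_j\vartheta(s/s_j)$ have disjoint supports, and $\eta$ is smooth and flat at $0$. Set
$$
f:=A(x)+|x|^4+\zeta(s),\qquad e:=Q(x)+\eta(s)-t.
$$
The function $f$ is coercive and positive away from $0$. If $Q(x_0)=1$, then $(\sqrt t\,x_0,0)\in E(t)$, so $g(t)\to0$. Hence this problem belongs to $\mathcal C$, and Theorem 2.6(i) gives $0\le\underline{dg}(0)\le\overline{dg}(0)\le\ell$.

Since $(0,s_j)\in E(\sigma_j)$, we have $g(\sigma_j)\le\zeta(s_j)=o(\sigma_j)$. Thus $\underline{dg}(0)=0$.

Now let $t_j:=\zeta(s_j/2)/\ell$ and $(x,s)\in E(t_j)$. If $s\ge s_j/2$, then $f\ge\ell t_j$. Otherwise $\eta(s)\le\sigma_{j+1}$, and
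$$
f\ge\ell Q(x)\ge\ell(t_j-\sigma_{j+1})=\ell t_j-o(t_j).
$$
Thus $\overline{dg}(0)=\ell$. ∎

The alternative "(B1) or (B2)" is therefore necessary and sufficient for right differentiability throughout $\mathcal C$. When it fails, both outer bounds of Theorem 2.6(i) are attained by a single problem.

## 4 Application to a resonant shape optimisation problem

### 4.1 Problem formulation

Let $\Omega\subset\mathbf R^d$, $d\in\{2,3\}$, be bounded, open and connected, and let $\omega\subset\Omega$ be open and nonempty. Let $\kappa\in\mathbf R$, $\gamma>0$ and $F,y_r\in H^1(\mathbf R^d)$. We define $J(\Omega,\omega)$ as the infimum of
$$
\frac12\int_\Omega(y-y_r)^2\,dx+\frac\gamma2\int_\omega a^2\,dx
$$
over all $u=(y,a)\in H_0^1(\Omega)\times L_2(\omega)$ which solve
$$
S_ay:=-\Delta y-\kappa y+\mathbf 1_\omega ay=F\quad\text{in }\Omega.\tag{4.1}
$$
No sign is imposed on $a$ or $\kappa$, so $S_a$ may have a kernel.

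For a bounded Lipschitz vector field $V$ on $\mathbf R^d$ we put $T_t:=\mathrm{id}+tV$ and $g(t):=J(T_t(\Omega),T_t(\omega))$. Then $dg(0)$ is the directional shape derivative of $J$.

### 4.2 Analysis of the transported problems

Let $\xi(t):=\det\partial T_t$ and $M(t):=\xi(t)\partial T_t^{-1}\partial T_t^{-\top}$. For small $t$, a change of variables gives a problem on $X=H_0^1(\Omega)\times L_2(\omega)$, with $Z=H^{-1}(\Omega)$, $Y=H^1_0(\Omega)$ and
$$
\begin{aligned}
f(t,u)&=\frac12\int_\Omega\xi(t)(y-y_r\circ T_t)^2\,dx+\frac\gamma2\int_\omega\xi(t)a^2\,dx,\\
\langle p,e(t,u)\rangle&=\int_\Omega M(t)\nabla y\cdot\nabla p-\xi(t)(\kappa y+F\circ T_t)p\,dx+\int_\omega\xi(t)ayp\,dx.
\end{aligned}
$$
The embedding $H_0^1(\Omega)\subset L_4(\Omega)$ is compact. In particular $f$ and $e$ are continuous polynomials in $u$. The maps $\xi$ and $M$ are smooth with values in $L_\infty$. For $w\in H^1(\mathbf R^d)$, the map $t\mapsto w\circ T_t$ is $C^1$ into $L_2(\Omega)$ with derivative $(\nabla w\circ T_t)\cdot V$, by density of smooth functions. So the smoothness required in (A1) holds, and
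$$
\begin{aligned}
\partial_tG(0,u,p)={}&\int_\Omega\operatorname{div}V\Big(\tfrac12(y-y_r)^2-(\kappa y+F)p\Big)-\big((y-y_r)\nabla y_r+p\nabla F\big)\cdot V\,dx\\
&+\int_\Omega(\operatorname{div}V\,I-\partial V-\partial V^\top)\nabla y\cdot\nabla p\,dx+\int_\omega\operatorname{div}V\Big(\tfrac\gamma2a^2+ayp\Big)dx.
\end{aligned}
$$

We use the unique continuation theorem of Jerison and Kenig [12] in the following form. On a connected open subset of $\mathbf R^3$, let $z\in W^{2,3/2}_{\rm loc}$ satisfy $|\Delta z|\le|qz|$ with $q\in L_{3/2,\rm loc}$. If $z$ vanishes on a nonempty open set, then $z=0$. The statement carries over to two dimensions by adding a variable.

**Lemma 4.1.** *The map $e(0,\cdot)$ is index regular at every $(y,a)\in E(0)$. If its corank $m$ is positive, then $y=0$ in $\omega$ and, with $K:=\ker S_a$,*
$$
(\operatorname{Im}L)^\perp=K,\qquad N=K\times L_2(\omega),\qquad\tfrac12\langle\lambda,\partial_u^2e(0,u)(h,h)\rangle=\int_\omega\alpha z\lambda\,dx
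$$
*for $\lambda\in K$ and $h=(z,\alpha)\in N$.*

*Proof.* By (4.1), $\Delta y\in L_{3/2}$. Interior regularity gives $y\in W^{2,3/2}_{\rm loc}$, so $y\in L_{r,\rm loc}$ for all $r<\infty$. A second application gives $y\in W^{2,7/4}_{\rm loc}\subset C(\Omega)$. The same holds for elements of $K$. By unique continuation, each nonzero element of $K$ is nonzero on a dense open subset of $\Omega$.

We have $L(z,\alpha)=S_az+\mathbf 1_\omega\alpha y$. The symmetric operator $S_a:H_0^1\to H^{-1}$ is a compact perturbation of $-\Delta$, hence Fredholm. So the corank is finite, and
$$
(\operatorname{Im}L)^\perp=\{\lambda\in K:\ \lambda y=0\text{ in }\omega\}.
$$
If this space is nontrivial, then $y=0$ in $\omega$, and the stated formulas follow.

Let $\lambda\in K\setminus\{0\}$. On the $m$-dimensional space $\{(z,-z\lambda|_\omega):z\in K\}$ the quadratic form equals $-\int_\omega z^2\lambda^2\,dx$. This is negative for $z\ne0$. ∎

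The form vanishes on $\{0\}\times L_2(\omega)$, which has codimension $m$ in $N$. Its index is therefore exactly $m$, and a criterion requiring $m+1$ negative directions would not apply.

**Lemma 4.2.** *Hypotheses (A0) and (A2) hold for small $\tau$.*

*Proof.* We first show that $S_s$ is invertible for small constants $s>0$, so that $E(0)\ne\emptyset$. Otherwise $S_{s_j}z_j=0$ with $s_j\searrow0$ and $\|z_j\|_{L_2}=1$. The $z_j$ are bounded in $H_0^1$, so a subsequence converges in $L_2$ to some $z\ne0$ with $S_0z=0$. Testing with $z$ gives $\int_\omega z_jz\,dx=0$. Thus $z=0$ in $\omega$, contrary to unique continuation.

Next let $t_j\to t$, and let $u_j=(y_j,a_j)\in E(t_j)$ have bounded cost. Then $y_j$ and $a_j$ are bounded in $L_2$. Test the state equation with $y_j$ and use
$$
\|y_j\|_{L_4}^2\le\varepsilon\|\nabla y_j\|_{L_2}^2+C_\varepsilon\|y_j\|_{L_2}^2.
$$
This bounds $y_j$ in $H_0^1$. Along a subsequence, $u_j\rightharpoonup u=(y,a)$ and $y_j\to y$ in $L_4$. Then $a_jy_j\rightharpoonup ay$ in $L_{4/3}$, which embeds compactly into $H^{-1}$. The state equation now gives $y_j\to y$ in $H_0^1$ and $u\in E(t)$. Moreover $f(t,u)\le\liminf f(t_j,u_j)$.

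Consequently $X(t)\ne\emptyset$ whenever $E(t)\ne\emptyset$. By Lemma 4.1 we can apply Proposition 2.5 at a point of $X(0)$. It gives $E(t)\ne\emptyset$ for small $t$, hence (A0), and also $\limsup_{t\searrow0}g(t)\le g(0)$.

Finally let $t_j\to0$ and $u_j\in X(t_j)$. The limit $u$ constructed above lies in $X(0)$, and $f(t_j,u_j)\to f(0,u)$. This forces $\|a_j\|_{L_2}\to\|a\|_{L_2}$. So $u_j\to u$ in norm, which is (A2). ∎

**Application of Theorem 2.6.** The adjoint system is
$$
S_ap=y_r-y\ \text{ in }\Omega,\qquad\gamma a+yp=0\ \text{ in }\omega.\tag{4.2}
$$

**Theorem 4.3.** *For all data as in Section 4.1 and every $V$, the function $g$ is Lipschitz near $0$ and $dg(0)=\min_{u\in X(0)}v(u)$. At each minimiser $u=(y,a)$ one of the following holds.*

1. *The system (4.2) has a unique solution $p$, and $v(u)=\partial_tG(0,u,p)$.*
2. *We have $a=0$ and $y|_\omega=0$, the number $\kappa$ is a Dirichlet eigenvalue with eigenspace $K$, the set $Y(0,u)$ is a translate of $K$, and*
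$$
v(u)=\inf_{\substack{z\in K\\ \|z\|_{L_2(\Omega)}=1}}\ \max\Big\{\partial_tG(0,u,p):\ p\in Y(0,u),\ \int_\omega p^2z^2\,dx\le\gamma\Big\}.\tag{4.3}
$$

*Proof.* By Lemmas 4.1 and 4.2, Theorem 2.6(i) applies. So $g$ is Lipschitz near $0$ and adjoints exist. If $m=0$, then (B1) holds and we are in case 1.

Let $m\ge1$. Then $y=0$ in $\omega$, and (4.2) gives $a=0$. On $N=K\times L_2(\omega)$ we have
$$
A_p(z,\alpha)=\tfrac12\|z\|_{L_2(\Omega)}^2+\tfrac\gamma2\|\alpha\|_{L_2(\omega)}^2+\int_\omega\alpha zp\,dx.
$$
Since $K$ is finite dimensional, (B2)(a) holds. A critical direction $(z,\alpha)$ must have $z\ne0$. For $z\in K\setminus\{0\}$ the map
$$
L_2(\omega)\to K^*,\qquad\beta\mapsto\Big(\lambda\mapsto\int_\omega\beta z\lambda\,dx\Big),\tag{4.4}
$$
is onto, because $z\lambda=0$ in $\omega$ implies $\lambda=0$. So $Q'(z,\alpha)$ is onto, (B2) holds, and Theorem 2.6(ii) applies.

To compute $v(u)$, write $h=(sz,\alpha)$ with $s\ge0$ and $\|z\|_{L_2(\Omega)}=1$, and put $\beta:=s\alpha$. For given $\beta$, the minimum of $\frac12s^2+\frac\gamma2\|\alpha\|_{L_2(\omega)}^2$ is $\sqrt\gamma\,\|\beta\|_{L_2(\omega)}$. Expressing the constraint in (2.7) by a supremum over the adjoints, we obtain
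$$
v(u)=\inf_z\ \inf_{\beta\in L_2(\omega)}\ \sup_{p\in Y(0,u)}\Big(\partial_tG(0,u,p)+\sqrt\gamma\,\|\beta\|_{L_2(\omega)}+\int_\omega\beta zp\,dx\Big).
$$
For fixed $z$ this is a convex problem in $\beta$ with the surjective finite dimensional constraint map (4.4). It is feasible, and bounded below by (2.10). By Lagrange duality, $\inf_\beta\sup_p$ equals $\max_p\inf_\beta$. The infimum over $\beta$ is $\partial_tG(0,u,p)$ if $\|pz\|_{L_2(\omega)}\le\sqrt\gamma$, and $-\infty$ otherwise. This proves (4.3). ∎

**Example 4.4.** Let $\Omega$ and $\omega$ be the balls of radii $1$ and $\frac12$ about the origin. Let $\kappa$ be the first Dirichlet eigenvalue, with $L_2$-normalised eigenfunction $\varphi$. With $\vartheta$ as in Section 3.2, put
$$
y_r(x):=\tfrac12(|x|^2-1)\vartheta(|x|),\qquad F:=-\Delta y_r-\kappa y_r.
$$
The only minimiser is $u=(y_r,0)$, and $Y(0,u)=\mathbf R\varphi$. Since $y_r$ solves the differential equation on all of $\mathbf R^d$,
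$$
\langle\varphi,e(t,u)\rangle=\int_\Omega M(t)\nabla(y_r-y_r\circ T_t)\cdot\nabla\varphi-\kappa\,\xi(t)(y_r-y_r\circ T_t)\varphi\,dx.
$$
We differentiate at $t=0$ and use Green's formula. As $\partial_tf(0,u)=0$ and $\nabla y_r$ equals the outer normal $\nu$ on $\partial\Omega$, we get
$$
\partial_tG(0,u,s\varphi)=-s\int_{\partial\Omega}\partial_\nu\varphi\;V\cdot\nu\,dS.
$$
Formula (4.3) becomes
$$
dg(0)=\sqrt\gamma\,\Big(\int_\omega\varphi^4\,dx\Big)^{-1/2}\,\Big|\int_{\partial\Omega}\partial_\nu\varphi\;V\cdot\nu\,dS\Big|.
$$
The shape derivative is nonlinear in $V$ although the minimiser is unique. Whenever the boundary integral is nonzero, for instance for a dilation, (H4) fails and the bounds in (1.1) are $-\infty$ and $+\infty$.

## Conclusion

We extended the minimax theorem of [16] to minimisers at which feasible points move at the rate $\sqrt t$ and the choice of the adjoint affects the derivative. Example 4.4 has a non-unique adjoint, as asked for in [16]. By Corollary 2.11, no example in which this choice matters can satisfy the original hypotheses.

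The index condition is sharp in every corank, in the sense of Theorem 3.1. We proved sharpness of the differentiability conditions only in corank one. Their optimal form in higher corank, and the cases of infinite corank and of inequality constraints, are not settled here.
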